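# SHARP GROWTH OF THE PEAK CONCENTRATION IN BOUNDARY CONTROL OF THE REACTION-DIFFUSION SYSTEM A + B → C

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the concentration of the product of $\mathsf A+\mathsf B\to\mathsf C$ can become when $\mathsf A$ is fed through the boundary with a flux $0\le c\le M$. The vessel is a smooth bounded domain of dimension at least two, the time horizon is fixed, and $\mathsf B$ is initially present. Let $d_1,d_2,d_3$ be the diffusivities of $\mathsf A,\mathsf B,\mathsf C$. The peak is bounded independently of the control if and only if $d_3\le d_2$ or $d_3<d_1$. For controls depending on time only, the largest peak is of order $\log\log\log M$ if $d_3=d_1>d_2$. It is $(\log\log M)^{\theta+o(1)}$, with $\theta=1-\max\{d_1,d_2\}/d_3$, if $d_3>\max\{d_1,d_2\}$. For controls that also vary along the boundary, both laws hold with one logarithm fewer. The lower bounds are attained by explicit controls.

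*Mathematics Subject Classification.* 35K57, 35B45, 49J20.

*Key words and phrases.* Boundary control, reaction-diffusion system, maximum norm estimates, heat kernel.

## 1. Introduction

We consider the irreversible reaction $\mathsf A+\mathsf B\to\mathsf C$ in a vessel into which the first substance is injected through the wall. With mass action kinetics, the concentrations satisfy

$$
\begin{aligned}
\partial_tu-d_1\Delta u&=-k_1uv &&\text{in }Q,\\
\partial_tv-d_2\Delta v&=-k_2uv &&\text{in }Q,\\
\partial_tw-d_3\Delta w&=k_3uv &&\text{in }Q,\\
d_1\partial_nu=c,\quad \partial_nv&=\partial_nw=0&&\text{on }\Sigma,\\
(u,v,w)(\cdot,0)&=(u_0,v_0,w_0)&&\text{in }\Omega .
\end{aligned}\tag{1}
$$

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected open set with smooth boundary, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The constants $T,d_i,k_i$ are positive and fixed. The initial data are nonnegative and continuous on $\bar\Omega$, and $v_0\not\equiv0$. Controls are nonnegative elements of $L^\infty(\Sigma)$.

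Optimal control of this model and of its two-species part was studied by Griesse and Volkwein [4, 5] and by Barthel, John and Tröltzsch [1]. Yang, Sun and Zhang [16] considered general reaction terms $f_1,f_2,f_3$, using constant upper and lower solutions. Their hypothesis $(H)_1$ implies $f_3\le0$ on the positive orthant. The third component of a nonnegative solution then never exceeds $\max w_0$, whatever the control. System (1) appears in [16] as Example 2, although its production term has the opposite sign.

We ask what the best substitute for this bound is. Define

$$
\begin{aligned}
W_0(M)&=\sup\{\max\nolimits_{\bar Q}w:\ c=c(t),\ 0\le c\le M\},\\
W_1(M)&=\sup\{\max\nolimits_{\bar Q}w:\ c=c(x,t),\ 0\le c\le M\}.
\end{aligned}\tag{2}
$$

The total amount of product is limited by the initial data. The question is whether a control can concentrate it near a point.

The closest results come from combustion theory and use only the equations for $v$ and $w$. The kernel comparison of Martin and Pierre [10] bounds $w$ when $d_3\le d_2$. For $d_3>d_2$, La, Roquejoffre and Ryzhik [8] and W. Wang [14] proved estimates of BMO type in the whole space. On convex domains, the potential estimate of Douaifia and Abdelmalek [3, Theorem 2.3], applied to the source $uv$, gives

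$$
W_0(M)\le W_1(M)\le C_\varepsilon(\log M)^{1-d_2/d_3+\varepsilon}\qquad(d_3>d_2)\tag{3}
$$

for large $M$. In the other direction, Herrero, Lacey and Velázquez [7] showed formally that a source on a shrinking sphere can make the faster component unbounded. W. Wang [15] constructed such a blow-up on the line, for nearly equal diffusivities and a rate that is superexponential in the product. In (1) the rate does not depend on the product, and it can be influenced only from the boundary. We know of no earlier unbounded lower estimate for (2).

Put $d_*=\max\{d_1,d_2\}$ and $\theta=1-d_*/d_3$. The three cases below cover all diffusivities. We prove that, as $M\to\infty$, the quantities (2) behave as follows.

| Case | Diffusivities | $W_0(M)$ | $W_1(M)$ |
|---|---|---|---|
| $(D)_1$ | $d_3\le d_2$ or $d_3<d_1$ | bounded | bounded |
| $(D)_2$ | $d_3=d_1>d_2$ | $\asymp\log\log\log M$ | $\asymp\log\log M$ |
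| $(D)_3$ | $d_3>d_*$ | $(\log\log M)^{\theta+o(1)}$ | $(\log M)^{\theta+o(1)}$ |

In contrast with (3), the diffusivity $d_1$ of the injected substance enters both the threshold and the exponent, although $u$ has no bound independent of $c$. No convexity or symmetry of $\Omega$ is needed. We do not identify the $o(1)$ terms.

The mechanism is the following. The value $w(x_0,t_0)$ is a sum of bounded contributions from dyadic time scales. About $\log\log M$ of these scales can be exploited by a control $c(t)$, and about $\log M$ by a control $c(x,t)$. Their contributions accumulate if $\mathsf B$ reacts at some distance from $x_0$ on each scale and yet survives near $x_0$. A fast $\mathsf B$ drains into the reaction zone, and a fast $\mathsf A$ reaches $x_0$ and consumes $\mathsf B$ there. The product must keep pace with both.

Section 2 collects estimates for the state system and the heat kernel. Section 3 proves the upper bounds, and Section 4 constructs controls that attain them. Two applications are given in Section 5.

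## 2. The state system and the Neumann heat kernel

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Constants may depend on the data of (1) and on parameters declared fixed. They never depend on the control or on the quantities $M,L,m,j$ used below.

Let $P_t$ be the Neumann semigroup of $\Delta$ and $p(t,x,y)$ its kernel. Let $\rho(x,y)$ be the length of a shortest path in $\bar\Omega$ from $x$ to $y$, so that $\rho(x,y)\asymp|x-y|$. Set

$$
\Gamma(t,x,y)=\min\{t,1\}^{-N/2}e^{-\rho(x,y)^2/(4t)} .
$$

The first lemma is a standard consequence of the method of Li and Yau [9]. We include the derivation because the constant in the exponent matters.

**Lemma 2.1.** For each fixed $\kappa>1$,

$$
\Gamma(t/\kappa,x,y)\lesssim p(t,x,y)\lesssim\Gamma(\kappa t,x,y),\qquad t>0,\quad x,y\in\bar\Omega.\tag{4}
$$

*Proof.* Suppose that the second fundamental form of $\partial\Omega$ is at least $-H$, with $H\ge0$. J. Wang [13] proved that, for each $\alpha>(1+H)^2$, positive Neumann solutions of $\partial_tz=\Delta z$ satisfy

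$$
|\nabla\log z|^2-\alpha\,\partial_t\log z\le C(1+1/t).
$$

A dilation of $\Omega$ makes $H$ arbitrarily small, so this holds for every $\alpha>1$ with $C=C(\alpha,\Omega)$. Integration along paths gives the Harnack inequality

$$
z(x,t_1)\lesssim (t_2/t_1)^C e^{\alpha\rho(x,y)^2/(4(t_2-t_1))}z(y,t_2),\qquad0<t_1<t_2\le2 .
$$

We also use the Davies–Gaffney inequality [2], which states that $\int_X\int_Yp(t,\cdot,\cdot)\le(|X||Y|)^{1/2}e^{-\rho(X,Y)^2/(4t)}$ for measurable $X,Y\subset\Omega$.

Let $t\le1$, fix a small $\varepsilon>0$, and let $X,Y$ be the $\rho$-balls of radius $\sqrt t$ about $x,y$. The Harnack inequality in each variable gives

$$
p(t,x,y)\lesssim t^{-N}\int_X\int_Yp((1+\varepsilon)t,\cdot,\cdot)\lesssim t^{-N/2}\exp\Big(-\frac{(\rho(x,y)-2\sqrt t)_+^2}{4(1+\varepsilon)t}\Big).
$$

This implies the upper bound. Consequently half of the mass of $p(t/2,x,\cdot)$ lies within distance $C\sqrt t$ of $x$, and $p(t,x,x)=\|p(t/2,x,\cdot)\|_{L^2}^2\gtrsim t^{-N/2}$. The Harnack inequality between times $\varepsilon t$ and $t$, with $\alpha$ close to one, now gives the lower bound. For $t\ge1$, all three terms in (4) are comparable to one. $\square$

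We shall repeatedly use the elementary inequalities

$$
\int_\Omega\Gamma(t,x,y)\,dy\lesssim1,\qquad\int_{\partial\Omega}\Gamma(t,x,y)\,d\sigma(y)\lesssim\min\{t,1\}^{-1/2},\tag{5}
$$

$$
\frac{\rho(x',y)^2}{t+s}\le\frac{\rho(x,y)^2}{t}+\frac{\rho(x,x')^2}{s}.\tag{6}
$$

For fixed $A\ge\kappa>1$, (4) and (6) imply

$$
\Gamma(t,x,y)\lesssim p(t',x',y)\quad\text{if }\kappa t\le t'\le At\text{ and }\rho(x,x')^2\le At.\tag{7}
$$

From (4), (5) and $b\rho\le\kappa b^2t+\rho^2/(4\kappa t)$ we obtain, uniformly in $b\ge0$,

$$
\int_\Omega p(t,x,y)e^{b\rho(x,y)}\,dy\lesssim e^{\kappa b^2t}.\tag{8}
$$

Let $U$ be the concentration that the control would produce from zero initial data without reaction:

$$
U(x,t)=\int_0^t\int_{\partial\Omega}p(d_1(t-s),x,y)\,c(y,s)\,d\sigma(y)\,ds.\tag{9}
$$

Then

$$
0\le U\lesssim\|c\|_{L^\infty(\Sigma)},\qquad U(t)\ge P_{d_1(t-s)}U(s)\quad(s\le t).\tag{10}
$$

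**Lemma 2.2.** For every control, (1) has a unique weak solution continuous on $\bar Q$. It is nonnegative, and

$$
v\le\|v_0\|_\infty,\qquad e^{-k_1\|v_0\|_\infty T}\,U\le u\le U+\|u_0\|_\infty.\tag{11}
$$

*Proof.* Local existence and uniqueness follow by contraction from the linear theory, for which see [12]. The comparison principle gives nonnegativity and the upper bounds. The function $e^{-k_1\|v_0\|_\infty t}U$ is a subsolution of the first equation, which gives the lower bound. Since $uv$ stays bounded, the solution extends to time $T$. $\square$

Since the boundary is smooth, there is $C_\Omega$ such that, on $\partial\Omega$,

$$
2(x-x_0)\cdot n(x)\ge-C_\Omega|x-x_0|^2,\qquad\partial_n|\nabla z|^2\le C_\Omega|\nabla z|^2\tag{12}
$$

for all $x_0\in\bar\Omega$ and all smooth $z$ with $\partial_nz=0$. We fix $\zeta\in C^\infty(\bar\Omega)$ with $\partial_n\zeta\ge C_\Omega$.

Case $(D)_2$ requires a comparison with no loss in the exponent. Its proof adapts Hamilton's gradient estimate [6] to a nonconvex boundary.

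**Lemma 2.3.** Fix $A\ge1$. Suppose that $m\ge2A$, $0<t\le e^{-8Am}$, and

$$
0\le s\le At/m,\qquad\rho(x_0,x')^2\le At/m,\qquad\rho(x_0,x)^2\le Amt.
$$

Then $p(t,x_0,x)\lesssim p(t-s,x',x)$.

*Proof.* Put $\eta=e^{-4Am}$, so that $\sqrt t\le\eta$. Since $s\le t/2$ and $\rho(x',x)^2\le4Amt$, (4) gives $t^{N/2}p(t-s,x',x)\gtrsim\eta$. Define

$$
z(y,r)=\eta+\gamma\, t^{N/2}p(t/4+r,y,x),\qquad0\le r\le3t/4,
$$

with a constant $\gamma>0$ so small that $z\le1$. The standard bound $\|\nabla P_r f\|_\infty\lesssim r^{-1/2}\|f\|_\infty$, $r\le1$, gives $|\nabla z|\lesssim t^{-1/2}$. Hence $|\nabla z|/z\lesssim1/t$.

Set $g=|\nabla z|^2/z$ and $X=\nabla^2z-\nabla z\otimes\nabla z/z$. Direct computation gives

$$
(\partial_r-\Delta)g=-\frac{2|X|^2}{z},\qquad\nabla g=\frac{2X\nabla z+g\nabla z}{z},\qquad(\partial_r-\Delta)\Big(z\log\frac1z\Big)=g.
$$

By Young's inequality,

$$
(\partial_r-\Delta)(e^{-\zeta}g)\le Cg\,(1+|\nabla z|/z)\le Cg/t .
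$$

Moreover, $\partial_n(e^{-\zeta}g)\le0$ by (12). For a large constant $C'$, the function $re^{-\zeta}g-C'z\log(1/z)$ is therefore a Neumann subsolution with nonpositive initial value. It follows that

$$
|\nabla\log z|\le b:=C\sqrt{m/t}\qquad\text{for }r\ge t/4.
$$

We have $b^2s\lesssim1$ and $b\rho(x_0,x')\lesssim1$. Thus (8) yields

$$
z(x_0,3t/4)\le z(x',3t/4-s)\,P_s\big[e^{b\rho(\cdot,x')}\big](x_0)\lesssim z(x',3t/4-s).
$$

The term $\eta$ on the right is absorbed by the lower bound at the beginning of the proof. $\square$

## 3. Upper bounds for the peak concentration

Fix $\varepsilon>0$. Put $\Phi(L)=\log L$ in case $(D)_2$ and $\Phi(L)=L^{\theta+\varepsilon}$ in case $(D)_3$.

**Theorem 3.1.** In case $(D)_1$, we have $\max_{\bar Q}w\lesssim1$ for all nonnegative $c\in L^\infty(\Sigma)$. In cases $(D)_2$ and $(D)_3$, for all large $M$,

$$
W_0(M)\lesssim\Phi(\log\log M),\qquad W_1(M)\lesssim\Phi(\log M).
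$$

Take $(x_0,t_0)\in\bar\Omega\times(0,T]$. No constant in this section depends on this point. Write $\rho(x)=\rho(x,x_0)$, $\tau_j=2^{-j}t_0$ for $j\in\mathbb Z$, and $I_j=(\tau_{j+1},\tau_j]$. For $j\ge0$ and $D>0$ define

$$
\begin{aligned}
G_j&=\int_{I_j}\int_\Omega p(d_3\tau,x_0,x)\,(uv)(x,t_0-\tau)\,dx\,d\tau,\\
F_j(D)&=\int_{I_j}\int_\Omega\Gamma(D\tau,x_0,x)\,(uv)(x,t_0-\tau)\,dx\,d\tau,\\
H_j(D)&=\int_{I_j}\int_\Omega\Gamma(D\tau,x_0,x)\,U(x,t_0-\tau)\,dx\,d\tau.
\end{aligned}
$$

By Duhamel's formula,

$$
w(x_0,t_0)\le\|w_0\|_\infty+k_3\sum_{j\ge0}G_j.\tag{13}
$$

We first quantify how the presence of $\mathsf A$ near $x_0$ depletes $\mathsf B$ on all later scales. Let $q(x)=|x-x_0|^2e^{\zeta(x)}$. Then $q\asymp\rho^2$, and $\partial_nq\ge0$ by (12). Choose positive constants $B$ and $K$ such that $d_2\Delta q\le B$ and $4B\rho^2\le Kq$. With $\gamma_0=\min\{1,k_2e^{-k_1\|v_0\|_\infty T}\}$, set

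$$
\begin{aligned}
\mu_j&=\min\Big\{1,\ \tau_j\inf\{U(x,t_0-\tau):\tau\in I_j,\ \rho(x)^2\le K\tau_j\}\Big\}\quad(j\ge0),\\
E_j&=\exp\Big(-\frac{\gamma_0}4\sum_{0\le i<j}\mu_i\Big)\quad(j\in\mathbb Z).
\end{aligned}\tag{14}
$$

**Lemma 3.1.** For $j\in\mathbb Z$ and $0\le\tau\le\min\{\tau_j,t_0\}$,

$$
v(x,t_0-\tau)\lesssim E_j\big(1+\rho(x)^2/\tau_j\big).\tag{15}
$$

Moreover, uniformly in $A\ge1$ and in integers $n\ge0$,

$$
\sum_{j\ge0}E_{j-n}\min\{1,A\mu_{j+n}\}\lesssim A+n.\tag{16}
$$

*Proof.* (i) *An upper solution.* For $j\le0$, (15) follows from (11). Write $\tau=t_0-t$, and put $\nu(t)=\gamma_0\mu_i/\tau_i$ when $\tau\in I_i$. Then $\nu\tau\le1$, and $k_2u\ge\nu$ wherever $q\le4B\tau$. Let $a,b$ solve

$$
a'=-\nu a+Bb,\qquad b'=\frac{\nu a}{4B\tau},\qquad a(0)=\|v_0\|_\infty,\quad b(0)=0
$$

on $[0,t_0)$. Both are nonnegative. The function $\bar v=a+bq$ satisfies $\partial_n\bar v\ge0$ and

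$$
\partial_t\bar v-d_2\Delta\bar v+k_2u\bar v\ge a\Big(k_2u-\nu+\frac{\nu q}{4B\tau}\Big)\ge0.
$$

Hence $v\le\bar v$.

(ii) *Decay.* The quantity $E=a+2B\tau b$ satisfies

$$
E'=-\tfrac12\nu a-Bb\le-\tfrac12\nu E.
$$

Thus $E(t_0-\tau_j)\le\|v_0\|_\infty E_j$. The function

$$
\|v_0\|_\infty E_j\Big(1+\frac{q+B(\tau_j-\tau)}{2B\tau_j}\Big)
$$

therefore dominates $v$ at $\tau=\tau_j$. It is a Neumann supersolution for $\partial_t-d_2\Delta$, so it also dominates $v$ at later times. This proves (15).

(iii) *Summation.* The $j$th term in (16) is at most $(E_{j-n}-E_{j+n})+AE_{j+n}\mu_{j+n}$. Since $\mu_i\le1$, we have $E_i\mu_i\lesssim E_i-E_{i+1}$. Both resulting series telescope. $\square$

Step (i) of the next proof is a localized form of a smoothing argument of Leontev and Ryzhik; see [14, Lemma 4.1] and also [3, Section 4]. Those authors also use the loss of reactant, over time steps of a fixed length [14, Lemma 4.2].

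**Lemma 3.2.** For fixed $0<D<D'$,

$$
F_j(D)\lesssim E_j\min\{1,H_j(D')\}+\tau_j.\tag{17}
$$

Furthermore, for fixed $D>0$,

$$
\sum_{j\ge0}E_j\min\{1,H_j(D)\}\lesssim1\quad\text{if }D<d_1,\tag{18}
$$

$$
\sum_{j\ge0}F_j(D)\lesssim1\quad\text{if }D<d_*.\tag{19}
$$

*Proof.* (i) Duhamel's formula for $v$ and $v\ge0$ give

$$
k_2\int_{I_j}P_{d_2(\tau-\tau_{j+1})}(uv)(t_0-\tau)\,d\tau\le P_{d_2\tau_{j+1}}v(t_0-\tau_j).
$$

Apply $P_{2D\tau_j}$ and evaluate at $x_0$. By (7) the left side is $\gtrsim F_j(D)$, and by (15) the right side is $\lesssim E_j$. Thus $F_j(D)\lesssim E_j$.

We also have $(1+\rho^2/\tau_j)\Gamma(D\tau,x_0,\cdot)\lesssim\Gamma(D'\tau,x_0,\cdot)$ for $\tau\in I_j$. Hence (11) and (15) give $F_j(D)\lesssim E_j(H_j(D')+\tau_j)$. The two bounds prove (17).

(ii) Let $D<d_1$ and fix $n$ with $d_1(1-2^{1-n})>D$. Take $\tau\in I_j$, $\tau'\in I_{j+n}$ and $\rho(x')^2\le K\tau_{j+n}$. By (10) and (7),

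$$
U(x',t_0-\tau')\ge P_{d_1(\tau-\tau')}U(t_0-\tau)(x')\gtrsim\int_\Omega\Gamma(D\tau,x_0,x)U(x,t_0-\tau)\,dx.
$$

Integrate in $\tau$ and take the infimum over $x',\tau'$. This gives $\min\{1,H_j(D)\}\lesssim\mu_{j+n}$, and (18) follows from (16).

(iii) For $D<d_1$, (19) follows from (17) and (18). For $D<d_2$, it follows from (4) and the inequality

$$
k_2\int_0^{t_0}P_{d_2\tau}(uv)(t_0-\tau)\,d\tau\le\|v_0\|_\infty,\tag{20}
$$

which again comes from Duhamel's formula for $v$. $\square$

In particular, $G_j\lesssim1$ and $F_j(D)\lesssim1$ for every fixed $D$. The next result shows that any $L$ scales together contribute much less than $L$.

**Proposition 3.1.** Assume $(D)_2$ or $(D)_3$, and let $L\ge3$. If $J$ is a set of at most $L$ nonnegative integers, then $\sum_{j\in J}G_j\lesssim\Phi(L)$.

*Proof.* (i) *Case $(D)_3$.* We interpolate between kernels as in [3], with (19) as the new endpoint. Choose $0<D_0<d_*<d_3<D<D_1$ and define $\vartheta$ by $1/D=\vartheta/D_0+(1-\vartheta)/D_1$. By (4), Hölder's inequality and Lemma 3.2,

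$$
\sum_{j\in J}G_j\lesssim\Big(\sum_{j\in J}F_j(D_0)\Big)^{\vartheta}\Big(\sum_{j\in J}F_j(D_1)\Big)^{1-\vartheta}\lesssim L^{1-\vartheta}.
$$

As $D_0\to d_*$, $D\to d_3$ and $D_1\to\infty$, the exponent tends to $\theta$.

(ii) *Case $(D)_2$.* Put $m=\log L$ and $A=\max\{16,2K/d_1\}$. We may assume $m\ge2A$. There are $O(m)$ indices with $d_1\tau_j>e^{-8Am}$, and they contribute $O(m)$.

For each remaining $j\in J$, we split the integral along a paraboloid, as in [14]. Write $G_j=G_j'+G_j''$, where $G_j'$ is the part over $\rho(x)^2\le16d_1m\tau$. On the complement,

$$
p(d_1\tau,x_0,x)\lesssim e^{-m}\Gamma(4d_1\tau,x_0,x).
$$

Thus $G_j''\lesssim1/L$, and these terms have a bounded sum.

Choose $n$ with $m\le2^n<2m$. On the region defining $G_j'$, (15) with index $j-n$ gives $v\lesssim E_{j-n}$. Take $\tau\in I_j$, $\tau'\in I_{j+n}$ and $\rho(x')^2\le K\tau_{j+n}$. Lemma 2.3, with $t=d_1\tau$ and $s=d_1\tau'$, and (10) show that

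$$
\int_{\rho(x)^2\le16d_1m\tau}p(d_1\tau,x_0,x)U(x,t_0-\tau)\,dx\lesssim U(x',t_0-\tau').
$$

Integrate over $I_j$, whose length is at most $2^n\tau_{j+n}$, and take the infimum over $x',\tau'$. Combining the result with (11) and with $G_j\lesssim E_j+\tau_j$, we obtain

$$
G_j'\lesssim E_{j-n}\min\{1,2^n\mu_{j+n}\}+\tau_j.
$$

By (16), the sum of these terms is $\lesssim2^n+n\lesssim\log L$. $\square$

*Proof of Theorem 3.1.* (i) *Case $(D)_1$.* Either $d_3<d_*$ or $d_3=d_2$. In the first situation use (13), (4) and (19). In the second use (13) and (20).

(ii) *General controls.* Assume from now on $(D)_2$ or $(D)_3$, and let $c\le M$. Since $uv\lesssim M$, the indices with $\tau_j\le1/M$ contribute $O(1)$ to (13). There are $O(\log M)$ other indices. Proposition 3.1 gives the bound for $W_1$.

(iii) *Controls depending on time only.* Let $\ell=\operatorname{dist}(x_0,\partial\Omega)$. We claim that

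$$
H_j(3d_3)\lesssim H_j(d_1/2)+\tau_j\qquad\text{if }\tau_j\ge\ell^2\text{ or }\tau_j\le\ell^2/(\log M)^2.\tag{21}
$$

Since $G_j\lesssim F_j(2d_3)$, estimates (17) and (18) then show that these indices contribute $O(1)$. Only $O(\log\log M)$ indices remain, and Proposition 3.1 gives the bound for $W_0$.

To prove (21), suppose first that $\tau_j\ge\ell^2$. By (4) and (5), $\int_{\partial\Omega}p(s,x_0,y)\,d\sigma(y)\asymp s^{-1/2}$ whenever $\ell^2\lesssim s\lesssim1$. For every fixed $D>0$ and for $\tau\in I_j$, we therefore have

$$
\begin{aligned}
P_{D\tau}U(t_0-\tau)(x_0)&=\int_0^{t_0-\tau}c(s)\int_{\partial\Omega}p\big(D\tau+d_1(t_0-\tau-s),x_0,y\big)\,d\sigma(y)\,ds\\
&\asymp\int_0^{t_0-\tau}\frac{c(s)}{\sqrt{t_0-s}}\,ds .
\end{aligned}
$$

The last expression does not involve $D$. Taking $D=4d_3$ and $D=d_1/4$, and using (4), proves (21).

Now suppose that $\tau_j\le\ell^2/(\log M)^2$. We use the estimate of Souplet and Zhang [11, Theorem 1.1]: if $0<z\le M'$ solves the heat equation in $B(x_0,R)\times[t-R^2,t]$, then

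$$
|\nabla\log z(\cdot,t)|\le C_NR^{-1}\big(1+\log(M'/z(\cdot,t))\big)\quad\text{in }B(x_0,R/2).
$$

The function $z=1+U$, extended by $1$ to negative times, solves $\partial_tz=d_1\Delta z$ in $\Omega\times(-\infty,T]$, and $1\le z\lesssim M$. After a rescaling of time, the estimate gives

$$
|\nabla\log z|\lesssim\frac{\log M}{\ell}\le\tau^{-1/2}\quad\text{in }B(x_0,\ell/2),\qquad\tau\in I_j.
$$

In this ball, $z(x,t)/z(x_0,t)$ thus lies between $e^{-C\rho(x)/\sqrt\tau}$ and $e^{C\rho(x)/\sqrt\tau}$. The integral of $\Gamma(3d_3\tau,x_0,\cdot)z$ outside the ball is $\lesssim Me^{-(\log M)^2/C}\lesssim1$. Hence, at time $t_0-\tau$,

$$
\int_\Omega\Gamma(3d_3\tau,x_0,x)z\,dx\lesssim z(x_0,t_0-\tau)\lesssim\int_{B(x_0,\sqrt\tau/2)}\Gamma(d_1\tau/2,x_0,x)z\,dx.
$$

Integration over $I_j$ proves (21). $\square$

## 4. Construction of focusing controls

Assume $(D)_2$ or $(D)_3$. In the first case put $\Psi(L)=\log L$. In the second, fix $\varepsilon\in(0,\theta)$ and put $\Psi(L)=L^{\theta-\varepsilon}$.

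**Theorem 4.1.** Fix $x_0\in\bar\Omega$. For all sufficiently large $M$ the following hold.

(a) If $x_0\in\Omega$, there is a control $c(t)$ with $0\le c\le M$ and $w(x_0,T)\gtrsim\Psi(\log\log M)$.

(b) If $x_0\in\partial\Omega$, there is a control $c(x,t)$ with $0\le c\le M$ and $w(x_0,T)\gtrsim\Psi(\log M)$.

The control is a sum of $L$ exponentials in time. Each drives a reaction front towards $x_0$, twice as fast as the preceding one. The envelope of these fronts plays the role of the shrinking source in [7].

Fix a small $\eta\in(0,1/8)$. For a large integer $L$ and $1\le j\le L$, set

$$
\kappa=1+\frac{\eta^2}{12},\quad\beta=\min\Big\{1,\frac{d_1}{\kappa^4d_2}\Big\},\quad m=\frac{\log L}{\beta},\quad\xi_j=2^{L+j},\quad\lambda_j=d_1\xi_j^2 .\tag{22}
$$

In case $(D)_2$ we take $\eta$ so small that $\beta=1$. In case $(D)_3$ we require that $\chi:=1/\kappa-\kappa d_1/d_3>0$. As before, $\rho(x)=\rho(x,x_0)$.

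For (a), let $S_j=\partial\Omega$. For (b), choose $y_j\in\partial\Omega$ with $\rho(y_j)=(20m+1)/\xi_j$, which is possible for large $L$ because $N\ge2$, and let

$$
S_j=\{y\in\partial\Omega:\rho(y,y_j)\le1/\xi_j\}.
$$

In both cases $\ell_j=\rho(x_0,S_j)$ satisfies $\xi_j\ell_j\ge20m$ for large $L$. Define

$$
g_j(x,s)=\int_{S_j}p(d_1s,x,y)\,d\sigma(y),\qquad\psi_j(x)=\int_0^\infty e^{-\lambda_js}g_j(x,s)\,ds,
$$

$$
h_j(x,\tau)=e^{-\lambda_j\tau}\,\psi_j(x)/\psi_j(x_0).
$$

**Lemma 4.1.** For large $L$ and $1\le j\le L$:

(i) $\psi_j(x_0)\gtrsim\xi_j^{-1}e^{-2\xi_j\ell_j}$;

(ii) $h_j(x,\tau)\lesssim e^{\kappa\xi_j\rho(x)-\lambda_j\tau}$ for $x\in\bar\Omega$;

(iii) $\int_\Omega p(d_1\tau,x_0,x)h_j(x,\tau)\,dx\ge3/4$ if $0<\lambda_j\tau\le m$.

*Proof.* We drop the index $j$ and write $\delta=\rho(x,S)$. The set $S$ has a subset of surface measure $\gtrsim\xi^{1-N}$ within distance $\delta+2/\xi$ of $x$. Hence (4) and (5) give

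$$
\begin{aligned}
g(x,s)&\lesssim s^{-1/2}e^{-\delta^2/(5d_1s)}&&(0<s\le1),\\
g(x,s)&\gtrsim\xi(\lambda s)^{-N/2}e^{-\delta^2/(3d_1s)}&&(1/\lambda\le s\le1).
\end{aligned}\tag{23}
$$

The semigroup property gives

$$
e^{-\lambda s}P_{d_1s}\psi=\int_s^\infty e^{-\lambda r}g(\cdot,r)\,dr.\tag{24}
$$

(i) Integrate the lower bound in (23) at $x_0$ over $\xi\ell\le\lambda s\le\xi\ell+1$. This yields $\psi(x_0)\gtrsim\xi^{-1}(\xi\ell)^{-N/2}e^{-4\xi\ell/3}$, which implies (i).

(ii) By (23),

$$
\int_0^{1/\lambda}g(x,s)\,ds\lesssim\xi^{-1}e^{-\xi^2\delta^2/5}\lesssim\int_{2/\lambda}^{3/\lambda}e^{-\lambda s}g(x,s)\,ds.
$$

Thus (24) gives $\psi\lesssim P_{\xi^{-2}}\psi$. It also gives $P_t\psi\le e^{\xi^2t}\psi$ for all $t>0$. By (4) and (6),

$$
p(\xi^{-2},x,y)\lesssim(1+\xi^2t)^{N/2}e^{\rho(x)^2/(4t)}\,p(\kappa^2\xi^{-2}+\kappa t,x_0,y).
$$

For $x\ne x_0$, integrate against $\psi(y)$ and choose $t=\rho(x)/(2\xi)$. We obtain

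$$
\psi(x)\lesssim(1+\xi\rho(x))^{N/2}e^{(1+\kappa)\xi\rho(x)/2}\psi(x_0)\lesssim e^{\kappa\xi\rho(x)}\psi(x_0).
$$

(iii) By (24), the integral equals $1-\psi(x_0)^{-1}\int_0^\tau e^{-\lambda s}g(x_0,s)\,ds$. By (i) and (23), the subtracted term is

$$
\lesssim\sqrt m\,\exp\Big(2\xi\ell-\frac{(\xi\ell)^2}{5m}\Big)\le\sqrt m\,e^{-40m},
$$

which tends to zero. $\square$

Let $\alpha=\alpha_0e^{-m}$, where $\alpha_0\in(0,1)$ is chosen in the next lemma. The control is zero for $t\le T/2$, and

$$
c(y,t)=\alpha\sum_{j=1}^L\frac{\lambda_j}{\psi_j(x_0)}\,e^{-\lambda_j(T-t)}\,\mathbf 1_{S_j}(y)\qquad\text{for }t>T/2.\tag{25}
$$

In situation (a) it depends on time only.

Put $\bar U(x,T-\tau)=\alpha\sum_j\lambda_jh_j(x,\tau)$. For $\tau\le T/2$, formula (9) shows that $U(x,T-\tau)$ is obtained from $\bar U(x,T-\tau)$ by restricting the integral defining each $\psi_j(x)$ to $s<T/2-\tau$. For $\tau\le T/4$, Lemma 4.1(i) bounds the omitted part by $C\sum_j\xi_je^{2\xi_j\ell_j-\lambda_jT/4}$, which tends to zero as $L\to\infty$. Therefore, for large $L$,

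$$
U\le\bar U\quad\text{for }t\ge T/2,\qquad U\ge\bar U-1\quad\text{for }t\ge3T/4.\tag{26}
$$

We next show that $\mathsf B$ survives in the region

$$
\mathcal R=\{(x,\tau):0<\tau\le T/4,\ Y\le m/\kappa^3\},\qquad Y=\frac{\rho(x)^2}{4d_1\tau}.
$$

**Lemma 4.2.** There is $\alpha_0\in(0,1)$, independent of $L$, such that $v(x,T-\tau)\gtrsim1$ on $\mathcal R$ for all large $L$.

*Proof.* Until $\alpha_0$ is chosen, the constants in this proof do not depend on it.

(i) *A lower solution.* Define

$$
\omega_j(x,t)=\big(\alpha e^{\kappa\xi_j\rho(x)-\lambda_j(T-t)}\big)^\beta,\qquad\phi_j(t)=\lambda_j\int_0^\infty e^{-\beta\lambda_js}P_{d_2s}\omega_j(t)\,ds.
$$

Then $(\partial_t-d_2\Delta)\phi_j=\lambda_j\omega_j$ and $\partial_n\phi_j=0$. By (8) and (22),

$$
P_{d_2s}\omega_j\lesssim e^{\kappa^3\beta^2d_2\xi_j^2s}\omega_j\le e^{\beta\lambda_js/\kappa}\omega_j.
$$

By (4), we also have $P_{d_2s}\omega_j\gtrsim\omega_j$ for $s\le1/\lambda_j$. Hence $\phi_j\asymp\omega_j$.

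Let $Z=A\sum_j\phi_j$ with a large constant $A$. Wherever $Z<1$, all the $\omega_j$ are at most one. At such points Lemma 4.1(ii) gives

$$
k_2\bar U\le C\sum_j\lambda_j\omega_j^{1/\beta}\le A\sum_j\lambda_j\omega_j=(\partial_t-d_2\Delta)Z.
$$

It follows that $(\partial_t-d_2\Delta+k_2\bar U)(1-Z)\le0$ where $Z<1$. The same inequality is immediate where $Z\ge1$.

Since the control vanishes until time $T/2$ and $v_0\not\equiv0$,

$$
v(T/2)\ge e^{-k_2\|u_0\|_\infty T}P_{d_2T/2}v_0\ge v_*
$$

for a constant $v_*>0$. After that time, $u\le\bar U+\|u_0\|_\infty$ by (11) and (26). The comparison principle gives

$$
v\ge v_*e^{-k_2\|u_0\|_\infty(t-T/2)}(1-Z)\qquad\text{for }t\ge T/2.
$$

(ii) *Smallness of $Z$ on $\mathcal R$.* On $\mathcal R$ we have

$$
\kappa\xi_j\rho-\lambda_j\tau\le\kappa^2Y\le m/\kappa .
$$

The left side exceeds $\kappa$ only if $1<\xi_j\rho<4\kappa Y$, and this happens for $O(\log m)$ indices. Since $\alpha^\beta=\alpha_0^\beta/L$,

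$$
Z\lesssim\frac{\alpha_0^\beta}{L}\big(L+L^{1/\kappa}\log m\big)\lesssim\alpha_0^\beta.
$$

We choose $\alpha_0$ so that $Z\le1/2$ on $\mathcal R$. $\square$

*Proof of Theorem 4.1.* (i) *Location of the $j$th front.* Let $\tau$ be such that $s=\lambda_j\tau$ lies in $[(1-4\eta)m,(1-3\eta)m]$. Consider the shell

$$
X_j(\tau)=\{x\in\Omega:(1-\eta)^2s\le Y\le(1+\eta)^2s\}.
$$

On this shell, $(1-6\eta)m\le Y\le(1-\eta)m\le m/\kappa^3$. In particular $X_j(\tau)\times\{\tau\}\subset\mathcal R$ for large $L$.

Since $\xi_j\rho=2\sqrt{sY}$, (4) and Lemma 4.1(ii) give

$$
p(d_1\tau,x_0,x)h_j(x,\tau)\lesssim\tau^{-N/2}\exp\big(-(\sqrt Y-\sqrt s)^2+2(\kappa-1)(Y+s)\big).
$$

Outside the shell, $(\sqrt Y-\sqrt s)^2\ge\eta^2(Y+s)/3$, so the exponent is at most $-\eta^2(Y+s)/6$. The integral outside the shell is thus $\lesssim e^{-\eta^2s/6}$, which tends to zero. By Lemma 4.1(iii), for large $L$,

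$$
\int_{X_j(\tau)}p(d_1\tau,x_0,x)h_j(x,\tau)\,dx\ge\frac12.\tag{27}
$$

(ii) *The product reaching $x_0$.* On the shell we have $p(d_3\tau,x_0,x)\gtrsim\Lambda\,p(d_1\tau,x_0,x)$. Here $\Lambda=1$ in case $(D)_2$, and $\Lambda=e^{(1-6\eta)\chi m}$ in case $(D)_3$, by (4). For each $j$, (27) holds on a time interval of length $\eta m/\lambda_j$. Summing over $j$ gives

$$
\iint_{\mathcal R}p(d_3\tau,x_0,x)\bar U(x,T-\tau)\,dx\,d\tau\gtrsim Lme^{-m}\Lambda.\tag{28}
$$

In case $(D)_2$ the right side equals $\log L$. In case $(D)_3$ it is at least

$$
L^{\,1-(1-(1-6\eta)\chi)/\beta}.
$$

As $\eta\to0$, we have $1-\chi\to d_1/d_3$ and $d_1/\beta\to d_*$, so this exponent tends to $\theta$. We fix $\eta$ so that it is at least $\theta-\varepsilon$.

By (26), replacing $\bar U$ by $U$ lowers the integral in (28) by at most $T$. Moreover, $uv\gtrsim U$ on $\mathcal R$ by (11) and Lemma 4.2. Duhamel's formula now gives, for large $L$,

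$$
w(x_0,T)\gtrsim\Psi(L).\tag{29}
$$

(iii) *Size of the control.* By (25) and Lemma 4.1(i),

$$
c(y,t)\lesssim\sum_{j=1}^L\xi_j^3e^{2\xi_j\ell_j}e^{-\lambda_j(T-t)}\mathbf 1_{S_j}(y).\tag{30}
$$

In situation (a), this is at most $\exp(C4^L)$, and we take $L=\lfloor\frac12\log\log M\rfloor$. In situation (b), $\xi_j\ell_j\le20m+1$, so it is at most $C2^{6L}L^{40/\beta}$, and we take $L=\lfloor\frac15\log M\rfloor$. In both situations $c\le M$ for large $M$, and (29) is the asserted bound. $\square$

Theorems 3.1 and 4.1 together prove the table in Section 1.

## 5. Applications

**Example 1.** Suppose that the state constraint $w\le h$ on $\bar Q$ is added to a control problem for (1) with $0\le c(t)\le M$. The constraint is redundant exactly when $W_0(M)\le h$.

In case $(D)_1$, a sufficiently large $h$ makes it redundant for all $M$ at once. In the other two cases no value of $h$ does so. The threshold $M(h)=\sup\{M:W_0(M)\le h\}$ then satisfies, as $h\to\infty$,

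$$
\log\log\log M(h)\asymp h\quad\text{in case }(D)_2,\qquad\log\log M(h)=h^{1/\theta+o(1)}\quad\text{in case }(D)_3 .
$$

This follows from the two theorems because $W_0$ is nondecreasing.

**Example 2.** In [16, Section 3], the control-to-state operator is considered on $L^r(\Sigma)$ with $r>N+1$, which ensures bounded states. For the product concentration in (1), the dividing exponent is three times smaller.

**Theorem 5.1.** Fix $1\le r<\infty$.

(a) If $r>(N+1)/3$, then $\max_{\bar Q}w\lesssim1+\|c\|_{L^r(\Sigma)}$ for every nonnegative $c\in L^\infty(\Sigma)$.

(b) If $r<(N+1)/3$ and $(D)_2$ or $(D)_3$ holds, there are nonnegative controls $c_L\in L^\infty(\Sigma)$ with $\|c_L\|_{L^r(\Sigma)}\to0$ whose states satisfy $\max_{\bar Q}w_L\to\infty$.

*Proof.* (a) Insert (9) and (11) into Duhamel's formula for $w$. With $D=2(d_1+d_3)$, the semigroup property and (4) give

$$
w(x_0,t_0)\lesssim1+\int_0^{t_0}\int_{\partial\Omega}s\,\Gamma(Ds,x_0,y)\,c(y,t_0-s)\,d\sigma(y)\,ds.
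$$

Let $r'$ be the conjugate exponent. The integral of the $r'$th power of this kernel is at most

$$
C\int_0^Ts^{r'(1-N/2)+(N-1)/2}\,ds,
$$

which is finite when $r>(N+1)/3$. Hölder's inequality proves (a).

(b) Let $c_L$ be the control (25) for a point $x_0\in\partial\Omega$. The set $S_j$ has measure $\lesssim\xi_j^{1-N}$, so (30) gives

$$
\|c_L\|_{L^r(\Sigma)}\lesssim L^{40/\beta}\sum_{j=1}^L\xi_j^{\,3-(N+1)/r}.
$$

The exponent of $\xi_j$ is negative and $\xi_j\ge2^L$, so the right side tends to zero. By (29), $w_L(x_0,T)\to\infty$. $\square$

In three dimensions, an $L^r$ bound on a nonnegative control therefore bounds the product for every $r>4/3$. This includes the $L^2$ norm in the cost functional of [16]. In cases $(D)_2$ and $(D)_3$ it fails for every $1\le r<4/3$. The endpoint $r=(N+1)/3$ is not decided here.
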